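# A short proof of the rank theorem for mixed 0,1 polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Li proved that the largest possible rank of a rational mixed 0,1 polyhedron with $n$ binary variables, relative to Gomory mixed integer cuts, is $n$. Their proof passes through the equivalence of these cuts with split cuts. We give a shorter proof that works on Gomory's formula directly. The upper bound needs only equations with right-hand side $\frac12$. For these the cut is a sum of absolute values, and the triangle inequality takes the place of the equivalence theorem. The lower bound is a known parity argument, applied to the formula itself.

**Key words.** mixed integer cut – rank – mixed 0,1 program – cropped cube

## 1. Introduction

Let $P=\{(x,y)\in R^{n+p}_+ \mid Ax+Gy\le b\}$ be a rational polyhedron given by $m$ inequalities, and let $P_I=P\cap(Z^n\times R^p)$. As in [6], every system is understood to include $x\ge0$, $y\ge0$ and $0\le1$. We regard the slack vector $s=b-Ax-Gy$ as an affine function of $(x,y)$, and we write $z=(y,s)$.

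A row vector $u\in R^m$ gives the equation $\bar ax+\bar gz=\bar b$, where $\bar a=uA$, $\bar g=(uG,u)$ and $\bar b=ub$. Let $f_i$ and $f_0$ be the fractional parts of $\bar a_i$ and $\bar b$. Gomory's *mixed integer cut* [9] for this equation is

$$\sum_{i:f_i\le f_0}f_ix_i+\frac{f_0}{1-f_0}\sum_{i:f_i>f_0}(1-f_i)x_i+\sum_{j:\bar g_j\ge0}\bar g_jz_j-\frac{f_0}{1-f_0}\sum_{j:\bar g_j<0}\bar g_jz_j\ \ge\ f_0. \tag{1}$$

The points of $P$ that satisfy (1) for every $u$ form the *mixed integer closure* $P^1$. This set is again a rational polyhedron [5, 10], so one can define $P^0=P$ and $P^k=(P^{k-1})^1$. (Polyhedrality serves only to give each $P^k$ the finite system that this definition presupposes. Section 4 shows how to do without it.) When $P\subseteq[0,1]^n\times R^p_+$, we call $P_I$ a *mixed 0,1 program with $n$ binary variables*. The *mixed integer rank* of $P$ is the least $k$ with $P^k=Conv(P_I)$.

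**Theorem 1** (Cornuéjols and Li [6]). *Let $n\ge1$. For every mixed 0,1 program $P_I$ with $n$ binary variables, $P$ has mixed integer rank at most $n$. Equality holds for some polytope $P\subseteq[0,1]^n$.*

Here $P$ may be unbounded and $P_I$ may be empty. Our proof uses two textbook facts [11].

* *Farkas' lemma.* If $P\neq\emptyset$, every affine function that is nonnegative on $P$ is identically equal to $\lambda s$ for some $\lambda\in R^m_+$.
* *The Minkowski–Weyl theorem.* The polyhedra are exactly the sets $Conv(V)+C$ with $V$ finite and $C$ a finitely generated cone.

## 2. Mixed integer cuts

The proof in [6] has three parts: the theorem of Nemhauser and Wolsey [10] that the mixed integer closure equals the split closure, the sequential convexification theorem of Balas [2], and a lower bound on split rank. Shorter arguments for the second and third parts appear in Aprile, Conforti and Di Summa [1] and in Dash and Dubey [7]. Both concern disjunctions, so they yield Theorem 1 only after disjunctive cuts have been converted into cuts of the form (1). The equivalence that provides this conversion has the longest proof in [6], and it is the part that we remove.

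We begin with the usual proof that (1) is valid, recording the integrality that it uses.

**Theorem 2.** *For each mixed integer cut of $P$, there is a $\pi\in Z^n$ such that the cut holds at every $(x,y)\in P$ with $\pi x\in Z$.*

*Proof.* Let $\psi(t)=\max\{t,\,-\frac{f_0}{1-f_0}t\}$. Put $\pi_i=\lfloor\bar a_i\rfloor$ if $f_i\le f_0$, and $\pi_i=\lceil\bar a_i\rceil$ otherwise. Since $\psi$ is sublinear and $x,z\ge0$ on $P$, the left-hand side of (1) is

$$\sum_i\psi(\bar a_i-\pi_i)x_i+\sum_j\psi(\bar g_j)z_j\ \ge\ \psi(\bar b-\pi x).$$

If $\pi x\in Z$, then $\bar b-\pi x$ is at least $f_0$ or at most $f_0-1$. In both cases $\psi(\bar b-\pi x)\ge f_0$. □

In particular, $Conv(P_I)\subseteq P^k$ for all $k$.

The next proof borrows three ideas. Discarding fractional vertices one coordinate at a time is the view of Balas' theorem taken in [1]. Deriving an inequality from two weakenings of it, one by $x_k$ and one by $1-x_k$, goes back to Blair [3] and to [10]. Subtracting one weakening from the other is done in [6, 10]. The simplification is that finiteness of the vertex set lets us give both weakenings the coefficient 1. Then $f_0=\frac12$, and the passage to (1) takes one line.

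**Theorem 3.** *If $P\subseteq[0,1]^n\times R^p_+$, then $P^n=Conv(P_I)$.*

*Proof.* We may assume $P\ne\emptyset$. Write $P=Conv(V)+C$ by Minkowski–Weyl. As $x$ is bounded on $P$, every vector of $C$ has $x=0$. Let $V_k$ consist of the points of $V$ with $x_1,\dots,x_k\in\{0,1\}$, and put $Q_k=Conv(V_k)+C$. Then $Q_0=P$, and $Q_n\subseteq Conv(P_I)$ because $V_n+C\subseteq P_I$. So it suffices to prove $P^k\subseteq Q_k$ by induction on $k$.

Suppose $\emptyset\neq P^{k-1}\subseteq Q_{k-1}$, the empty case being trivial. Let $h\ge0$ be any inequality in a linear description of $Q_k$, where the empty set is described by $-1\ge0$. The affine function $h$ is nonnegative on $V_k$ and nondecreasing along $C$. The finitely many points of $V_{k-1}\setminus V_k$ have $0<x_k<1$. Hence, after multiplying $h$ by a small positive number, both $h+x_k$ and $h+1-x_k$ are nonnegative on $V_{k-1}$, and therefore on $Q_{k-1}\supseteq P^{k-1}$. By Farkas' lemma,

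$$h+x_k=\lambda s,\qquad h+1-x_k=\mu s \tag{2}$$

for some $\lambda,\mu\ge0$, where $s$ is now the slack vector of $P^{k-1}$.

Take $u=(\mu-\lambda)/2$. Then $us=\frac12-x_k$ identically, so the equation given by $u$ is $x_k+us=\frac12$, and its cut (1) is $\sum_j|u_j|s_j\ge\frac12$. On $P^k$ we therefore have

$$2h+1=\sum_j(\lambda_j+\mu_j)s_j\ \ge\ \sum_j|\mu_j-\lambda_j|\,s_j\ \ge\ 1,$$

that is, $h\ge0$. Thus $P^k\subseteq Q_k$. □

## 3. Proof of Theorem 1

In view of Theorem 3, only a polytope of rank at least $n$ is needed. As in [6], we take the cropped cube of Chvátal, Cook and Hartmann [4]:

$$T=\Big\{x\in[0,1]^n\ \Big|\ \sum_{j\in J}x_j+\sum_{j\notin J}(1-x_j)\ge\tfrac12\ \text{ for all }J\subseteq\{1,\dots,n\}\Big\}.$$

A 0,1 vector violates the inequality whose $J$ is its set of zero coordinates, so $T_I=\emptyset$.

The argument below is not new. The induction on half-integral points comes from [4, 6], and the choice of an odd coefficient is the case $t=1$ of [7, Theorem 3]. Theorem 2 lets us apply it directly to (1).

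**Lemma 1.** *For $k\ge 0$, the closure $T^k$ contains every $v\in\{0,\frac12,1\}^n$ with more than $k$ coordinates equal to $\frac12$.*

*Proof.* For $k=0$, each sum in the definition of $T$ has nonnegative terms at $v$, and one of them is $\frac12$.

Let $k\ge1$. By induction, $v\in T^{k-1}$. Consider a mixed integer cut of $T^{k-1}$, with $\pi$ as in Theorem 2. If $\pi v\in Z$, the cut holds at $v$. Otherwise some term $\pi_iv_i$ is not an integer, so $v_i=\frac12$ and $\pi_i$ is odd. Let $e_i$ be the $i$th unit vector. The two points $v\pm\frac12e_i$ lie in $T^{k-1}$ by induction, and both numbers $\pi v\pm\frac12\pi_i$ are integers. So the cut holds at these two points, and hence at their midpoint $v$. □

By the lemma, $(\frac12,\dots,\frac12)\in T^{n-1}$, whereas $Conv(T_I)=\emptyset$. Hence $T$ has rank at least $n$, and Theorem 1 is proved.

## 4. Concluding remarks

The proof of Theorem 3 uses a small part of each closure. In round $k$, it needs only the cuts $\sum_j|u_j|s_j\ge\frac12$ that come from equations $x_k+us=\frac12$. No coefficient of an integer variable is ever rounded.

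The polyhedrality of $P^1$ can be removed even from the definition of rank. For a convex set $K\subseteq R^{n+p}_+$, let $K^1$ consist of the points of $K$ that satisfy the cuts (1) of every finite system of inequalities valid for $K$.

For a nonempty polyhedron with slack vector $s$, this is the closure of Section 1. Indeed, by Farkas' lemma, any other valid system has slack vector $s'=\Lambda s$ for a matrix $\Lambda\ge0$. The multipliers $u'$ and $u=u'\Lambda$ give the same $\bar b$ and the same coefficients of $x$ and $y$. Sublinearity gives $\sum_i\psi(u'_i)s'_i\ge\sum_j\psi(u_j)s_j$ on the polyhedron, so the cut from $u$ implies the cut from $u'$ there.

With this definition, Lemma 1 is proved as before, by applying Theorem 2 to the finite system that produced the cut. In Theorem 3, one includes $h+x_k\ge0$ and $h+1-x_k\ge0$ in the system, so that (2) holds with unit vectors $\lambda$ and $\mu$. Theorem 1 thus depends on no result about split cuts or closures.
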